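# Local Stability of the Learned Safe Gradient Flow: A Short Proof for Negative Definite Jacobians, Extensions, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the stability theorem of Ajeyemi, Chen, Colot, Cortés, and Dall'Anese for a neural network approximation of the safe gradient flow in AC optimal power flow (OPF). For small errors and nearby initial points, the theorem bounds the distance to a local optimizer in terms of $\lambda_{\max}$ and $\lambda_{\min}$ of a Jacobian that its authors take to be negative definite. For such a Jacobian, with these numbers read as the extremes of its quadratic form, we prove the theorem from one scalar inequality for the Euclidean distance. No Lyapunov equation is needed, and the constants improve. The Jacobian need not be symmetric, and an example shows that the theorem is false in general if the two numbers are read as eigenvalues. The eigenvalue version does hold whenever the matrix bounds used in the original proof are valid. It also holds for all large barrier gains at a nondegenerate optimizer.

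## I. Introduction

This note considers a feedback controller that steers distributed energy resources (DERs) toward a solution of the AC OPF. The controller, proposed in [1], uses a neural network in place of the quadratic program (QP) that defines the safe gradient flow. The main theoretical result of that work, [1, Theorem V.2], is an explicit estimate of local exponential convergence to a neighborhood of an optimizer. Our aim is a simpler proof of this estimate.

*Prior work.* Allibhoy and Cortés [2] introduced the safe gradient flow, computed its Jacobian $J_F$ at a nondegenerate optimizer, and proved local exponential stability. Colot et al. [3, Theorem III.6] obtained practical stability for a feedback version with measurement and model errors, and [1] added the training error. The proof in [1] follows the Lyapunov approach to perturbed systems [4, Ch. 9]. It solves a Lyapunov equation, bounds the solution above and below, and estimates four contributions to the derivative of the resulting quadratic function. It then passes to the square root, applies Grönwall's inequality, and converts back to the Euclidean norm. We know of no shorter proof in the literature.

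We differentiate the distance to the optimizer directly. This is the classical logarithmic norm technique of Dahlquist and Lozinskii, surveyed in [5]. The transient growth behind our counterexample is also a familiar phenomenon [6].

*Contributions.* The constants in [1] are $e_1=-\lambda_{\max}(J_F)$ and $e_2=-\lambda_{\min}(J_F)$. The appendix of [1] calls $J_F$ negative definite and also refers to its eigenvalues. Because $J_F$ need not be symmetric, the constants have two readings, and we treat both. All results keep the local setting and the smallness condition on the errors from [1].

*(c1)* When $-e_1<0$ and $-e_2$ are the extremes of the quadratic form of $J_F$, we prove the theorem in a few lines (Theorem IV.2). The ratio $e_2/e_1$ disappears from the bound, from the region of attraction, and from the admissible error.

*(c2)* When $-e_1$ and $-e_2$ are the extreme eigenvalues, we show that the theorem is false in general, even with no errors (Section III). That version therefore cannot be proved without a further hypothesis.

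*(c3)* We recover the estimate, with unchanged constants, whenever the Lyapunov matrix satisfies the bounds used in [1]. Hence every case in which the original proof is valid is covered. We also prove the eigenvalue version for all large barrier gains, assuming independent active constraint gradients, strict complementarity, and second-order sufficiency (Proposition IV.3).

Section II sets up the model, Section III gives the example, Section IV states the results, and Section V concludes. The proofs are in the appendix and use no lemma from [1].

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathcal B(u,r)$ is an open ball, and $\preceq$ is the semidefinite order. Jacobians have one row per component. A possibly nonsymmetric matrix $J$ is *negative definite* if $x^\top Jx<0$ for all $x\ne0$.

## II. Problem Formulation and Model

### A. AC OPF and the Learned Flow

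Loads and problem parameters are fixed and omitted from the notation. Let $u\in\mathbb R^{2G}$ collect the DER setpoints. Let $H(u)=(|v(u)|,|i(u)|)$ collect the monitored voltage and current magnitudes, with Jacobians $J_v(u)$ and $J_i(u)$. The AC OPF is

$$
\min_u\ \phi_p(u)+\phi_v(|v(u)|)\quad\text{s.t.}\quad \underline V\le|v(u)|\le\overline V,\quad |i(u)|\le\overline I,\quad \ell(u)\le0, \tag{1}
$$

where $\ell$, with Jacobian $J_\ell$, describes the DER limits. Let $u^*$ be a local minimizer, and write $x:=u-u^*$.

Fix a barrier gain $\beta>0$. Given measurements $\xi=(\nu,\iota)=H(u)+n$ and Jacobian errors $\Psi_v,\Psi_i$, let $F_{\mathsf m}(u,n,\Psi_v,\Psi_i)$ be the solution of

$$
\begin{aligned}
\min_z\quad&\tfrac12\|z+\nabla\phi_p(u)+(J_v+\Psi_v)^\top\nabla\phi_v(\nu)\|^2\\
\text{s.t.}\quad&\beta(\underline V\mathbf 1-\nu)\le(J_v+\Psi_v)z\le\beta(\overline V\mathbf 1-\nu),\\
&(J_i+\Psi_i)z\le\beta(\overline I\mathbf 1-\iota),\qquad J_\ell z\le-\beta\ell(u).
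\end{aligned}\tag{2}
$$

The exact safe gradient field is $F(u):=F_{\mathsf m}(u,0,0,0)$. Replacing $J_v,J_i$ by constant matrices $\Gamma_v,\Gamma_i$ gives

$$F_{\mathsf{ln}}(u,\xi):=F_{\mathsf m}\big(u,n,\Gamma_v-J_v(u),\Gamma_i-J_i(u)\big).$$

A network $\mathcal F^{\mathsf{NN}}$ is trained on $F_{\mathsf{ln}}$, and the closed loop is

$$
\dot u=\eta\,\mathcal F^{\mathsf{NN}}(u,H(u)+n),\qquad\eta>0. \tag{3}
$$

A *trajectory* is a locally absolutely continuous function on $[t_0,\infty)$ that satisfies (3) almost everywhere.

### B. The Stability Estimate

The next two assumptions fix the constants in terms of which the theorem of [1] is stated.

**Assumption 1** (*Local expansion*). The constants $L,r>0$ are such that $F(u)=J_Fx+g(u)$ with $\|g(u)\|\le L\|x\|^2$ on $\mathcal B(u^*,r)$. □

**Assumption 2** (*Errors*). For $u\in\mathcal B(u^*,r)$, the noise and the Jacobian errors lie in the balls $\|n\|\le\epsilon_n$, $\|\Psi_v\|\le E_{J_v}$, and $\|\Psi_i\|\le E_{J_i}$. Over these balls, (2) is feasible, and $\ell_n,\ell_{J_v},\ell_{J_i}$ are Lipschitz constants of $F_{\mathsf m}$ in $n,\Psi_v,\Psi_i$, each uniform in the other arguments. At the corresponding inputs, $\|\mathcal F^{\mathsf{NN}}-F_{\mathsf{ln}}\|\le\epsilon^{\mathsf{NN}}$. □

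The proof in [1] uses the same uniformity, and it likewise needs these inputs to lie in the training domain. Any fixed norm may be used for $n$. Set

$$
\epsilon:=\ell_{J_v}E_{J_v}+\ell_{J_i}E_{J_i}+\ell_n\epsilon_n+\epsilon^{\mathsf{NN}},\qquad s_{\min}:=\max\{0,\,1-rL/e_1\}.
$$

The second formula corrects a misprint in [1], where both cases in the definition of $s_{\min}$ carry the same condition. For $0<e_1\le e_2$, the assertion of [1, Theorem V.2] is the following.

> **(S)** Let $s_{\min}<s\le1$ and $e_1^{-3}e_2L\epsilon<s-s^2$. Every trajectory with $\|x(t_0)\|\le\sqrt{e_1/e_2}\,\frac{e_1}{L}(1-s)$ satisfies
> $$\|x(t)\|\le\sqrt{\frac{e_2}{e_1}}\,e^{-e_1\eta s(t-t_0)}\|x(t_0)\|+\frac{e_2\epsilon}{se_1^2},\qquad t\ge t_0 .$$

In the *form reading*, $-e_1$ and $-e_2$ are the maximum and minimum of $x^\top J_Fx$ on the unit sphere. In the *eigenvalue reading*, they are the largest and smallest eigenvalues of $J_F$. The two readings agree when $J_F$ is symmetric. In both, (S) presupposes $e_1>0$.

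## III. A Counterexample in a Distribution Feeder

This section shows that (S) can fail in the eigenvalue reading.

*Setup.* Connect one DER to the substation by its own line of small impedance. Place the monitored node and line on a second branch that feeds a constant load, with all limits strictly satisfied. The substation voltage is fixed, so $H$ does not depend on $u=(p,q)$. Thus $\Gamma_v=\Gamma_i=0$ is exact, and the voltage and current constraints in (2) never bind.

Take $n=0$, $\phi_v=0$, $\beta=\eta=1$, and the DER limits $0\le p\le1$, $|q|\le1$. With $x=(p-1,q)$, let

$$\phi_p=-x_1+\tfrac12x_1^2+\tfrac12(4x_1+x_2)^2 .$$

This cost is strongly convex, and the optimizer is $u^*=(1,0)$. The only active constraint is $p\le1$, with multiplier $1$. The QP has constant constraint gradients and is strictly feasible. Its solution clips the two entries of

$$-\nabla\phi_p=(1-17x_1-4x_2,\ -4x_1-x_2)$$

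to $[-1-x_1,-x_1]$ and $[-1-x_2,1-x_2]$, respectively. A ReLU network represents this map exactly. Hence Assumptions 1–6 of [1] hold, with $\epsilon=0$.

*Violation of the bound.* For $\|x\|<1/20$ we have $16x_1+4x_2<1$ and $|4x_1|<1$, so

$$F(u)=J_Fx,\qquad J_F=\begin{bmatrix}-1&0\\-4&-1\end{bmatrix}.$$

The eigenvalue reading gives $e_1=e_2=1$. Take $r=1/20$, $L=20$, and $s=1/2$. Then (S) asserts that $\|x(t)\|\le e^{-t/2}/40$ for the trajectory with $x(0)=(-1/40,0)$. That trajectory is

$$x(t)=\tfrac1{40}e^{-t}(-1,\,4t),$$

which stays in the ball of radius $r$ because $(1+4t)e^{-t}\le4e^{-3/4}<2$. But $\|x(1)\|=\sqrt{17}/(40e)>1/40$, so (S) fails.

*The step that fails.* The proof in [1] uses the bounds $\frac1{2e_2}I\preceq P\preceq\frac1{2e_1}I$ for $P=\int_0^\infty e^{J_F^\top t}e^{J_Ft}\,dt$. These are correct in the form reading, where $e^{-e_2t}\|x\|\le\|e^{J_Ft}x\|\le e^{-e_1t}\|x\|$. In the example they would force $P=I/2$, whereas $P_{11}=9/2$.

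## IV. Theoretical Analysis

We first describe $J_F$ and check that the constants of Section II exist locally. The proof of the main theorem does not depend on this description.

**Assumption 3** (*Regularity*). The functions $\phi_p,\phi_v,H,\ell$ are twice continuously differentiable near the optimizer. The active constraint gradients of (1) at $u^*$ are linearly independent, and their multipliers are positive. □

Let $Q$ be the Hessian of the Lagrangian of (1) at $u^*$. Let $\Pi$ be the orthogonal projection onto the subspace $\mathcal T$ orthogonal to the active constraint gradients. Formula (4) below is due to [2, Lemma 5.12]; we include a proof for completeness.

**Lemma IV.1** (*Jacobian*). Under Assumption 3, $F_{\mathsf m}$ is continuously differentiable near $(u^*,0,0,0)$, $F(u^*)=0$, and

$$J_F=-\Pi Q-\beta(I-\Pi). \tag{4}$$

In particular, the Lipschitz constants in Assumption 2 exist for small $r$ and small error bounds. If the second derivatives in Assumption 3 are locally Lipschitz, then Assumption 1 holds for some $L,r>0$. If $Q\succ0$ and $4\beta>\|Q\|$, then $J_F$ is negative definite. □

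By (4), $J_F$ is block triangular with respect to $\mathcal T\oplus\mathcal T^\perp$. Its eigenvalues are those of the restriction of $-\Pi Q$ to $\mathcal T$, together with $-\beta$ if some constraint is active. It is symmetric exactly when $\Pi Q(I-\Pi)=0$.

The main result is the following.

**Theorem IV.2** (*Stability*). Let Assumptions 1–2 hold, and let $e_1>0$ satisfy $x^\top J_Fx\le-e_1\|x\|^2$ for all $x$. Let $s_{\min}<s\le1$ and $e_1^{-2}L\epsilon<s-s^2$. Then every trajectory of (3) with $\|x(t_0)\|\le\frac{e_1}{L}(1-s)$ satisfies

$$
\|x(t)\|\le e^{-e_1\eta s(t-t_0)}\|x(t_0)\|+\frac{\epsilon}{se_1}\big(1-e^{-e_1\eta s(t-t_0)}\big),\qquad t\ge t_0. \tag{5}
$$

Consequently, (S) holds for every $e_2\ge e_1$. In particular, it holds in the form reading, and in the eigenvalue reading when $J_F$ is symmetric. △

Compared with (S), the overshoot factor $\sqrt{e_2/e_1}$ is gone, and the radius of admissible initial points grows by that factor. The residual error shrinks by the factor $e_2/e_1$, and the admissible $\epsilon$ grows by the same factor.

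The next result does not require $J_F$ to be negative definite.

**Proposition IV.3** (*Other Jacobians*). Let Assumptions 1–2 hold and let $0<e_1\le e_2$. Then (S) holds in each of the following cases.

(i) Some symmetric $P$ satisfies $PJ_F+J_F^\top P\preceq-I$ and $\frac1{2e_2}I\preceq P\preceq\frac1{2e_1}I$.

(ii) Assumption 3 holds, $e_1$ and $e_2$ are taken in the eigenvalue reading, $\beta>\lambda_{\max}(Q)$, and

$$\kappa:=\frac{\beta-\lambda_{\min}(Q)}{\beta-\lambda_{\max}(Q)}\le\sqrt{\frac{e_2}{e_1}}.\qquad\triangle$$

**Remark IV.4** (*Hurwitz Jacobians*). Case (i) is the property of $P$ on which [1] relies, and its proof is a condensed form of the argument there. It also repairs the theorem for every Hurwitz $J_F$. Take the integral $P$ from Section III, and set $e_1=1/(2\lambda_{\max}(P))$ and $e_2=1/(2\lambda_{\min}(P))$. □

**Remark IV.5** (*Large barrier gain*). Let Assumption 3 hold, and let $Q$ be positive definite on $\mathcal T$. Then (S) holds in the eigenvalue reading for all large $\beta$, with the constants of Assumptions 1–2 taken for that $\beta$. Indeed, if $\Pi\in\{0,I\}$, then $J_F$ is symmetric and Theorem IV.2 applies. Otherwise, for $\beta>\lambda_{\max}(Q)$, we have $e_2=\beta$, while $e_1>0$ does not depend on $\beta$. As $\beta\to\infty$, we get $\kappa\to1$ and $e_2/e_1\to\infty$, so case (ii) applies. □

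## V. Conclusions

For a negative definite Jacobian, the stability estimate of [1] follows from a single inequality for the distance to the optimizer, with better constants. The eigenvalue version is false in general, and it holds under either condition of Proposition IV.3. We have not characterized all Jacobians for which that version holds, and we have not examined the separate feasibility result of [1].

## Appendix

### A. Proof of Theorem IV.2

Replace $\mathcal F^{\mathsf{NN}}$ by $F_{\mathsf{ln}}$, and then set $\Psi_v$, $\Psi_i$, and $n$ to zero one at a time. By the definition of $\epsilon$, these changes total at most $\epsilon$ in norm. Hence, on $\mathcal B(u^*,r)$,

$$
\dot x=\eta(J_Fx+w),\qquad\|w\|\le L\|x\|^2+\epsilon. \tag{6}
$$

Put $y=\|x\|$, $a=e_1\eta s$, $b=\epsilon/(se_1)$, and $\rho=e_1(1-s)/L$. The hypotheses on $s$ give $b<\rho<r$. Suppose first that $y(t_0)<\rho$. As long as $y<\rho$, we have $Ly\le e_1(1-s)$, and so, almost everywhere,

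$$
y\dot y=x^\top\dot x\le\eta y\,(-e_1y+Ly^2+\epsilon)\le-ay\,(y-b). \tag{7}
$$

Thus $\dot y\le-a(y-b)$ almost everywhere. This includes the zeros of $y$, where $\dot y=0$ if it exists. So $e^{at}(y-b)$ is nonincreasing, which gives

$$
y(t)\le e^{-a(t-t_0)}y(t_0)+\big(1-e^{-a(t-t_0)}\big)b. \tag{8}
$$

The right side is at most $\max\{y(t_0),b\}<\rho$. Therefore $y$ never reaches $\rho$, and (8), which is (5), holds for all $t\ge t_0$.

If $y(t_0)=\rho$, apply this to a slightly smaller $s'<s$, which enlarges $\rho$ and preserves the hypotheses, and let $s'\uparrow s$. Finally, for $e_2\ge e_1$, the hypotheses of (S) imply those of the theorem, and (5) implies the bound in (S). △

### B. Proof of Proposition IV.3

Keep $a$ and $\rho$ as above, and let $k=\sqrt{e_2/e_1}\ge1$. The hypotheses of (S) give $k^2\epsilon/(se_1)<\rho<r$ and $\|x(t_0)\|\le\rho/k$. By letting $s'\uparrow s$ as before, we may assume that the last inequality is strict.

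In each case we take $y=(x^\top Wx)^{1/2}$ for some $W\succeq I$, so that $\|x\|\le y$. We show that $y\dot y\le-ay(y-b)$ while $y$ is below a threshold that exceeds both $y(t_0)$ and $b$. The argument following (7) then gives (8) for all $t\ge t_0$.

*(i)* Take $W=2e_2P$. Then $I\preceq W\preceq k^2I$ and $x^\top WJ_Fx\le-e_2\|x\|^2$. While $y<\rho$, we have $k^2L\|x\|\le e_2(1-s)$, so (6) yields

$$
y\dot y\le\eta\big(-se_2\|x\|^2+k^2\epsilon\|x\|\big)\le\eta\big(-se_1y^2+k^2\epsilon y\big)=-ay(y-b),
$$

with $b=k^2\epsilon/(se_1)<\rho$. Also $y(t_0)\le k\|x(t_0)\|<\rho$. Now (8) gives (S).

*(ii)* Take $W=(\beta I-Q)/(\beta-\lambda_{\max}(Q))$, so that $I\preceq W\preceq\kappa I$. By (4), $J_F=-\beta I+\Pi(\beta I-Q)$, and hence $WJ_F$ is symmetric. The matrix $W^{1/2}J_FW^{-1/2}$ is then symmetric and has the eigenvalues of $J_F$. Therefore $x^\top WJ_Fx\le-e_1y^2$. While $y<\rho/\sqrt\kappa$, (6) and the Cauchy–Schwarz inequality for $W$ yield

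$$
y\dot y\le\eta y\big(-e_1y+\sqrt\kappa\,(Ly^2+\epsilon)\big)\le-ay(y-b),\qquad b=\frac{\sqrt\kappa\,\epsilon}{se_1}.
$$

Since $\kappa\le k\le k^2$, both $b$ and $y(t_0)\le\sqrt\kappa\,\|x(t_0)\|$ are less than $\rho/\sqrt\kappa$. Now (8) gives (S), because $\sqrt\kappa\le k\le k^2$. △

### C. Proof of Lemma IV.1

We use the standard sensitivity argument under strict complementarity [7]. Write the objective of (2) as $\frac12\|z+\gamma\|^2$. Write the constraints that correspond to the active constraints of (1) as $Az\le-\beta c$. The data $\gamma,A,c$ are continuously differentiable in $(u,n,\Psi_v,\Psi_i)$.

Near $(u^*,0,0,0)$, the matrix $A$ has full row rank. Hence the linear system

$$
z+\gamma+A^\top\lambda=0,\qquad Az=-\beta c \tag{9}
$$

has a unique solution, which is continuously differentiable. At $(u^*,0,0,0)$ this solution is $(0,\lambda^*)$, where $\lambda^*>0$ collects the active multipliers of (1), and the remaining constraints of (2) hold strictly. By continuity, $\lambda$ stays positive and those constraints stay strict nearby. So $z$ satisfies the optimality conditions of the strongly convex QP (2), and $z=F_{\mathsf m}$.

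A continuously differentiable map is locally Lipschitz, which gives the constants in Assumption 2. If the second derivatives of the problem data are locally Lipschitz, then so is the derivative of $F$, and Taylor's theorem gives Assumption 1.

Now set the errors to zero and differentiate (9) at $u^*$, where $z=0$:

$$J_F+Q+A^\top\frac{\partial\lambda}{\partial u}=0,\qquad AJ_F=-\beta A .$$

Since $\Pi=I-A^\top(AA^\top)^{-1}A$, these equations give $\Pi J_F=-\Pi Q$ and $(I-\Pi)J_F=-\beta(I-\Pi)$. Their sum is (4).

Finally, with $x_T=\Pi x$ and $x_N=x-x_T$, (4) gives

$$-x^\top J_Fx=\big(x_T+\tfrac12x_N\big)^\top Q\big(x_T+\tfrac12x_N\big)+x_N^\top\big(\beta I-\tfrac14Q\big)x_N .$$

This is positive for $x\ne0$ when $Q\succ0$ and $4\beta>\|Q\|$. □
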